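# Sharp Degree Bounds for Polynomial Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical beta copula of a sample of size $n$ is a genuine copula and a polynomial of degree at most $n$ in each variable. We determine how far this degree can be lowered. The answer depends on whether one imposes the sign condition on the Bernstein coefficients that Segers, Sibuya and Tsukahara [J. Multivariate Anal. 155 (2017) 35–51] use to ensure the copula property, and which they show to be unnecessary.

In every fixed dimension $d\ge2$, the worst-case uniform error of the best approximation of a copula by a polynomial copula of degree $m$ is asymptotic to $d/\sqrt{8\pi m}$ with the sign condition and to $d\lambda/(2m)$ without it. Here $\lambda=1.1577\ldots$ is the principal eigenvalue of the Cauchy process in $(-1,1)$.

For independent observations with continuous margins, and deterministic degrees tending to infinity, we then characterize when a polynomial copula estimator can be asymptotically equivalent to the empirical copula. Over all copulas satisfying the usual continuity condition on the first derivatives, the least order of the degree is $n$ with the sign condition and $\sqrt n$ without it. Under a standard growth condition on the second derivatives, the degree must be of larger order than $\sqrt n$ and $n^{1/4}$, respectively. Explicit estimators attain all four bounds.

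*AMS 2020 subject classifications*: 62H05, 62G20, 41A29, 41A44

*Keywords*: Copula, Empirical beta copula, Bernstein polynomial, Shape-preserving approximation, Lower bound

## 1 Introduction

Let $\boldsymbol X_1,\ldots,\boldsymbol X_n$ be a random sample from a distribution on $\mathbb R^d$, $d\ge2$, with continuous margins and copula $C$. Write $R_{i,j}$ for the rank of the $i$th observation in the $j$th coordinate. The empirical copula is
$$
\mathbb C_n(\boldsymbol u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\mathbf 1\{R_{i,j}/n\le u_j\},\qquad \boldsymbol u\in[0,1]^d .
$$
Spreading mass $1/n$ uniformly over each cube $\prod_j((R_{i,j}-1)/n,R_{i,j}/n]$ gives the empirical checkerboard copula $\mathbb C_n^\#$. It is a genuine copula, and $\|\mathbb C_n^\#-\mathbb C_n\|_\infty\le d/n$.

For $\boldsymbol m\in\mathbb N^d$, put $m_*=\min_j m_j$ and
$$
B_{\boldsymbol m}(g)(\boldsymbol u)=\operatorname E g(S_1/m_1,\ldots,S_d/m_d),
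$$
with independent $S_j\sim\text{Binomial}(m_j,u_j)$. The estimator $B_{\boldsymbol m}(\mathbb C_n)$ is the empirical Bernstein copula of Sancetta and Satchell [14], studied further by Janssen et al. [2]. The choice $\boldsymbol m=(n,\ldots,n)$ gives the empirical beta copula of Segers, Sibuya and Tsukahara [16]. Theorem 3.6(ii) of [16] shows that $\sqrt n\,\|B_{\boldsymbol m}(\mathbb C_n)-\mathbb C_n\|_\infty=o_P(1)$ if $\liminf m_*/n>0$ and $C$ satisfies Condition 3.1 below. We ask whether a better choice of coefficients would allow a lower degree.

There are two natural classes to choose from. Let $\mathcal P_{\boldsymbol m}$ consist of all copulas that are polynomials of degree at most $m_j$ in $u_j$ for each $j$. Let $\mathcal B_{\boldsymbol m}\subset\mathcal P_{\boldsymbol m}$ consist of those whose density is a nonnegative combination of the products $\prod_jp_{m_j-1,s_j}(u_j)$, where $p_{m,s}(u)=\binom ms u^s(1-u)^{m-s}$. This sign requirement is condition (C.3) of [16], and $B_{\boldsymbol m}(C)$ meets it for every copula $C$. An example of degree $(3,2)$ in [16, Remark 2.4] shows that the two classes differ.

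Our results measure that difference. In the table, $d$ is fixed, $\boldsymbol m=(m,\ldots,m)$ is deterministic, and $m\to\infty$. The last two rows give necessary and sufficient conditions for some estimator in the class to be equivalent to $\mathbb C_n$ at all copulas satisfying the stated condition.

| | $\mathcal B_{\boldsymbol m}$ | $\mathcal P_{\boldsymbol m}$ |
|---|---|---|
| Worst-case error of best uniform approximation | $\sim d/\sqrt{8\pi m}$ | $\sim d\lambda/(2m)$ |
| Equivalence under Condition 3.1 (first derivatives) | $\liminf m/n>0$ | $\liminf m/\sqrt n>0$ |
| Equivalence under Condition 3.2 (second derivatives) | $m/\sqrt n\to\infty$ | $m/n^{1/4}\to\infty$ |

Thus the degree assumption in [16, Theorem 3.6(ii)] cannot be weakened under (C.3), however the coefficients are chosen. Without (C.3), the square root of that degree suffices, and the estimator is still a genuine copula.

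For Lipschitz functions of one variable, the rates $m^{-1/2}$ and $m^{-1}$ are classical; see Lorentz [9] for positive coefficients, and Lorentz and Zeller [10] and Kopotun et al. [5] for monotone approximation. Our upper bound also rests on classical ideas: Jackson's convolution in the angle variable, and the optimization of a positive kernel through an eigenvalue problem (Korovkin [6]; see Shah et al. [17] for the constants of particular kernels). Smoothing a copula coordinate by coordinate is a device found in Li et al. [8].

Our main contribution is the matching lower bound. It shows that in the worst case no method, linear or not, improves on the best positive kernel, and that the errors of the $d$ coordinates add up in full. To our knowledge, neither exact constant was known. The corresponding estimate in [16, Lemma 3.2] is the upper bound $d/(2\sqrt m)$.

On the statistical side, Kojadinovic and Yi [4] and Kojadinovic [3] extend the theory of [16] to many smoothers. Their variance condition again requires a degree of order at least $n$ in the Bernstein case. Lu and Ghosh [11] use $B_{\boldsymbol m}(\mathbb C_n^\#)$ to obtain a copula at every degree. The Legendre projections of Ngounou Bakam and Pommeret [12] have uniform margins, but their densities can be negative. Guillotte and Perron [1] study the analogue of the gap between $\mathcal B_{\boldsymbol m}$ and $\mathcal P_{\boldsymbol m}$ for Pickands functions.

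Section 2 establishes the approximation constants, and Section 3 treats estimation. Section 4 contains some remarks. One kernel estimate is deferred to the Appendix.

## 2 Polynomial copulas and Bernstein copulas

The letter $\mathcal A$ stands for either $\mathcal P$ or $\mathcal B$, and $\operatorname{dist}(C,\mathcal A_{\boldsymbol m})=\inf_{P\in\mathcal A_{\boldsymbol m}}\|P-C\|_\infty$. We identify a copula with its probability measure. The letter $c$ denotes positive constants that do not depend on the degree or on the point of evaluation.

### 2.1 Preliminaries

With $\hat\psi(t)=\int\psi(x)e^{-itx}\,dx$, define
$$
\lambda=\inf\left\{\frac{\int|t|\,|\hat\psi(t)|^2\,dt}{\int|\hat\psi(t)|^2\,dt}:\ 0\ne\psi\in L^2(\mathbb R),\ \operatorname{supp}\psi\subset[-1,1]\right\}. \tag{2.1}
$$
The infimum is unchanged if $\psi$ is restricted to real functions in $C_c^\infty(-1,1)$. To see this, shrink the support by a dilation, mollify, and note that both integrals split into the contributions of the real and imaginary parts of $\psi$. Hence $\lambda$ is the first Dirichlet eigenvalue of $(-d^2/dx^2)^{1/2}$ on $(-1,1)$. Its numerical value, which the proofs do not use, is computed in Kulczycki et al. [7].

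To each class we attach a set $\mathcal D_m$ of functions on $[0,1]$ and two scales.

- For $\mathcal P$, let $\mathcal D_m$ be the polynomials of degree less than $m$ that map $[0,1]$ into $[0,1]$. Put $h(m)=\lambda/m$ and $M(m)=m^2$.
- For $\mathcal B$, let $\mathcal D_m$ be the polynomials $\sum_s c_sp_{m-1,s}$ with all $c_s\in[0,1]$. Put $h(m)=1/\sqrt{2\pi m}$ and $M(m)=m$.

**Lemma 2.1.**

(i) *If $\boldsymbol Y$ has law $P\in\mathcal A_{\boldsymbol m}$ and $A\subset[0,1]^{d-1}$ is a Borel set, then $x\mapsto\operatorname P(\boldsymbol Y_{-j}\in A\mid Y_j=x)$ belongs to $\mathcal D_{m_j}$.*

(ii) *Every $q\in\mathcal D_m$ satisfies $|q'|\le c/h(m)$ on $[1/4,3/4]$.*

(iii) *Every $q\in\mathcal D_m$ satisfies $\|q\|_\infty\le M(m)\int_0^1q$.*

*Proof.* (i) Integrating the density over $A$ gives a nonnegative polynomial of degree less than $m_j$, with nonnegative Bernstein coefficients if $\mathcal A=\mathcal B$. The same holds for the complement of $A$. The two polynomials add up to the constant $1$, all of whose Bernstein coefficients equal $1$.

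(ii) For $\mathcal P$, this is Bernstein's inequality. For $\mathcal B$, apply the Cauchy–Schwarz inequality to $x(1-x)q'(x)=\operatorname E[c_S\{S-(m-1)x\}]$, where $S\sim\text{Binomial}(m-1,x)$.

(iii) For $\mathcal P$, write $q=\sum_{k<m}(2k+1)L_k\int qL_k$, where the shifted Legendre polynomials satisfy $|L_k|\le1$. For $\mathcal B$, we have $q\le\sum_sc_s=m\int q$. $\square$

### 2.2 Two smoothing operators

**Proposition 2.2.** *Uniformly over all copulas $C$, as $m_*\to\infty$,*
$$
\|B_{\boldsymbol m}(C)-C\|_\infty\le\{1+o(1)\}\sum_{j=1}^d(8\pi m_j)^{-1/2}.
$$

*Proof.* The difference $C(\boldsymbol x)-C(\boldsymbol u)$ lies between $-\sum_j(u_j-x_j)_+$ and $\sum_j(x_j-u_j)_+$. Since $S_j/m_j$ has mean $u_j$, the error at $\boldsymbol u$ is at most $\sum_j\operatorname E(S_j/m_j-u_j)_+$.

Moreover, $\sqrt m\operatorname E(S/m-u)_+\to\sqrt{u(1-u)/(2\pi)}$ uniformly in $u$. This follows from the central limit theorem on compact subsets of $(0,1)$, and from the bound $\sqrt{u(1-u)}$ near the endpoints. The limit is at most $(8\pi)^{-1/2}$. $\square$

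For the second operator, fix a real Lipschitz function $\psi$ that vanishes outside $(-1,1)$ and has $\int\psi^2=1$. One example is $\cos(\pi x/2)$ on $[-1,1]$. Let $Z$ have the even density $f=|\hat\psi|^2/(2\pi)$, and put $\lambda_\psi=\operatorname E|Z|$, so that $\inf_\psi\lambda_\psi=\lambda$. The characteristic function of $Z$ is $\chi(s)=\int\psi(x)\psi(x+s)\,dx$, which vanishes for $|s|\ge2$. Both $\psi$ and $x\psi$ have square-integrable derivatives, so Plancherel's theorem and the Cauchy–Schwarz inequality give
$$
\int(1+t^2)\{f(t)+|f'(t)|\}\,dt<\infty. \tag{2.2}
$$

Let $\Theta$ be independent of $Z$, with density $w(\theta)=|\sin\theta|/4$ on the circle $\mathbb R/2\pi\mathbb Z$. For $m\in\mathbb N$, put $\varepsilon=2Z/m$, $y(\theta)=(1-\cos\theta)/2$, and
$$
V=y(\Theta),\qquad V'=y(\Theta+\varepsilon),\qquad U=G(V').
$$
Here $G$ is the distribution function of $V'$, which is continuous and strictly increasing on $[0,1]$. Both $U$ and $V$ are uniform. Define $H_m(u\mid x)=\operatorname P(V\le u\mid U=x)$.

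For $u=y(\theta_u)$ with $\theta_u\in[0,\pi]$, the event $\{V\le u\}$ says that $\Theta$ lies in the arc $A_u=[-\theta_u,\theta_u]$. The density of $\varepsilon$ modulo $2\pi$ is
$$
k(\theta)=\frac1{2\pi}\Big\{1+2\sum_{r=1}^{m-1}\chi(2r/m)\cos r\theta\Big\}.
$$
Therefore, if $\alpha\in[0,\pi]$ solves $G(y(\alpha))=x$, then
$$
H_m(u\mid x)=\frac{\{k*(w\mathbf 1_{A_u})\}(\alpha)}{(k*w)(\alpha)}. \tag{2.3}
$$
In terms of the Chebyshev polynomials $T_r$, the numerator is
$$
\frac1{2\pi}\int_0^u\Big\{1+2\sum_{r=1}^{m-1}\chi(2r/m)\cos(r\alpha)\,T_r(1-2v)\Big\}\,dv .
$$
So $H_m(u\mid x)$ is a polynomial in $u$ of degree at most $m$. We set
$$
K_{\boldsymbol m}(C)(\boldsymbol u)=\int_{[0,1]^d}\prod_{j=1}^dH_{m_j}(u_j\mid x_j)\,dC(\boldsymbol x).
$$

**Proposition 2.3.** *For every copula $C$ and every $\boldsymbol m\in\mathbb N^d$, we have $K_{\boldsymbol m}(C)\in\mathcal P_{\boldsymbol m}$ and*
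$$
\|K_{\boldsymbol m}(C)-C\|_\infty\le\frac{\lambda_\psi}2\sum_{j=1}^d\frac1{m_j}.
$$

*Proof.* Draw $\boldsymbol U$ from $C$ and then, independently over $j$, draw $V_j$ from $H_{m_j}(\cdot\mid U_j)$. The vector $\boldsymbol V$ has uniform margins and distribution function $K_{\boldsymbol m}(C)$, which proves the first claim.

By uniformity, $\operatorname P(V_j\le u_j<U_j)=\operatorname P(U_j\le u_j<V_j)$. The error at $\boldsymbol u$ is at most the sum over $j$ of these common values.

Drop the index $j$. The events $\{U\le u\}$ and $\{V'\le u\}$ are nested, so the common value is bounded by $\operatorname P(V\le u<V')$ or by $\operatorname P(V'\le u<V)$. Given $\varepsilon$, each of these two events confines $\Theta$ to a set of length at most $|\varepsilon|$. As $w\le1/4$, each has probability at most $\operatorname E|\varepsilon|/4=\lambda_\psi/(2m)$. $\square$

### 2.3 Lower bounds in one variable

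The first lemma says, in a localized form, that the mass of a member of $\mathcal D_m$ cannot lie at mean distance much less than $h(m)$ from a point near $1/2$. We write $h=h(m)$ and extend members of $\mathcal D_m$ by zero outside $[0,1]$.

**Lemma 2.4.** *For each $\eta\in(0,1)$ there is $R\ge1$ such that the function*
$$
\varphi_R(t)=\min\{|t|-1+\eta,\ R(1+|t|)^{-3}\}
$$
*satisfies*
$$
\liminf_{m\to\infty,\ x\to1/2}\ \inf_{q\in\mathcal D_m}\int_{\mathbb R}\varphi_R(t)\,q(x+ht)\,dt\ge0 .
$$

*Proof.* The function $\varphi_R$ is integrable. By dominated convergence, we may replace $q(x+ht)$ by any $Q(t)\in[0,1]$ such that the difference tends to zero for each fixed $t$, uniformly in $q$.

*The class $\mathcal P$.* Take $Q(t)=q(y(\theta_x+2ht))$. This is allowed by Lemma 2.1(ii), since $y(\theta_x+2ht)=x+ht+o(h)$.

The function $q\circ y$ is a nonnegative trigonometric polynomial of degree less than $m$. By the Fejér–Riesz theorem, it has the form $|\sum_{r=0}^{m-1}b_re^{ir\theta}|^2$. After centering the frequencies, we get $Q=|S|^2$, where $S$ is a finite combination of exponentials $e^{i\nu t}$ with $|\nu|\le hm=\lambda$.

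Let $\zeta(t)=\{\sin(\delta t)/(\delta t)\}^2$. Then $S\zeta$ is the Fourier transform of an $L^2$ function supported in $[-\lambda-2\delta,\lambda+2\delta]$. Rescaling (2.1) gives
$$
\int|t|\,Q\zeta^2\ge\frac{\lambda}{\lambda+2\delta}\int Q\zeta^2 .
$$
Choose $\delta>0$ so small that $\lambda/(\lambda+2\delta)\ge1-\eta/2$ and $\zeta^2\ge1-\eta/2$ on $[-1,1]$. The function $(|t|-1+\eta/2)\zeta^2(t)$ then has a nonnegative integral against $Q$, and it is at most $|t|-1+\eta$. For large $R$ it is also at most $R(1+|t|)^{-3}$. Hence $\int\varphi_RQ\ge0$.

*The class $\mathcal B$.* Let $\gamma$ be the centered normal density with variance $\pi/2$, whose first absolute moment is $1$. We have $q(x+ht)=\operatorname Ec_S$, where $S\sim\text{Binomial}(m-1,x+ht)$. Let $\xi$ be uniform on $(-1/2,1/2)$ and independent of $S$. By the de Moivre–Laplace local limit theorem and Scheffé's lemma, the density of
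$$
\frac1h\Big(\frac{S+\xi}{m-1}-x\Big)
$$
converges in $L^1$ to $\gamma(\cdot-t)$. We may therefore take $Q=\gamma*\tilde c$. Here $\tilde c(b)=c_s$ for the integer $s$ nearest to $(m-1)(x+hb)$, and $\tilde c(b)=0$ if that integer is out of range.

Since $\int\varphi_RQ=\int(\varphi_R*\gamma)\tilde c$, it suffices to make $\varphi_R*\gamma$ nonnegative. We have $\varphi_R\ge\varphi_1\ge-1$, and $\varphi_1(t)=(1+|t|)^{-3}$ for $|t|\ge2$. As $\gamma$ decays faster than any power, $\varphi_1*\gamma$ is positive outside a compact interval. As $R\to\infty$, the continuous functions $(\varphi_R*\gamma)(b)$ increase to
$$
\int|b-t|\gamma(t)\,dt-1+\eta\ge\eta .
$$
By compactness, they are eventually positive on that interval as well. $\square$

The next lemma concerns the simultaneous approximation of an increasing family of square waves by an increasing family of polynomials. The jumps of the waves move as the level changes, and this lets us apply Lemma 2.4 to differences of consecutive polynomials. We write $\operatorname{osc}$ for the supremum minus the infimum.

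**Lemma 2.5.** *Let $0<\eta<1/7$. There are positive integers $N,W$ with $W\le\eta N$, and a step function $\ell:[0,W]\to\{0,\ldots,N\}$, with the following property. For $q_0,\ldots,q_N\in\mathcal D_m$ with sum $1$ on $[0,1]$, put*
$$
D_r(t)=\int_0^t\Big[\sum_{i<r}q_i(x+hv)-\mathbf 1\{\ell(v)<r\}\Big]dv,\qquad t\in[0,W].
$$
*Then, as $m\to\infty$ and $x\to1/2$, uniformly in $q_0,\ldots,q_N$,*
$$
\frac1N\sum_{r=1}^N\operatorname{osc}D_r\ge1-7\eta-o(1).
$$

*Proof.* Take $R$ from Lemma 2.4, and an integer $L\ge2/\eta$ with $3R(\eta L)^{-2}\le\eta$. Put
$$
W=L^2,\quad N=L^3,\quad \Lambda(t)=\operatorname{dist}(t,2L\mathbb Z),\quad \ell(t)=\lfloor N\Lambda(t)/L\rfloor,\quad \tau_i=iL/N .
$$
On each of the $L$ pieces $[kL,(k+1)L]$ of $[0,W]$, the function $\Lambda$ has slope $1$ or $-1$. Write $Q_i(t)=q_i(x+ht)$. These functions sum to at most $1$ on $\mathbb R$, and eventually to exactly $1$ on $[0,W]$.

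*Step 1: reduction to a mean distance.* Almost everywhere, $|D_r'|=\sum_{i<r}Q_i$ if $r\le\ell$, and $|D_r'|=\sum_{i\ge r}Q_i$ if $r>\ell$. Therefore
$$
\sum_{r=1}^N|D_r'|=\sum_{i=0}^N|i-\ell|\,Q_i\ge\frac NL\sum_{i=0}^N|\tau_i-\Lambda|\,Q_i-1 .
$$
The solutions of $\Lambda=\tau_r$ cut $[0,W]$ into at most $L+1$ intervals, and $D_r$ is monotone on each of them. Hence $\int_0^W|D_r'|\le(L+1)\operatorname{osc}D_r$. Integration gives
$$
\frac1N\sum_{r=1}^N\operatorname{osc}D_r\ge\frac{L}{L+1}\,\frac IW-\frac1{L(L+1)},\qquad I=\sum_{i=0}^N\int_0^W|\tau_i-\Lambda|\,Q_i . \tag{2.4}
$$

*Step 2: a pointwise bound.* First let $\tau\in[\eta L,(1-\eta)L]$. Let $a_k$ be the solution of $\Lambda=\tau$ in the $k$th piece, and put
$$
\Phi_\tau(t)=\sum_{k=0}^{L-1}\varphi_R(t-a_k).
$$
For $t$ in the $k$th piece,
$$
|\tau-\Lambda(t)|=|t-a_k|\ge1-\eta+\varphi_R(t-a_k).
$$
Also $|t-a_{k'}|\ge\eta L|k-k'|$, so the other terms of $\Phi_\tau(t)$ sum to at most $3R(\eta L)^{-3}\le\eta$.

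For the remaining $\tau\in[0,L]$, put $\Phi_\tau=0$. For such $\tau$, we have $|\tau-\Lambda|\ge1$ outside the set
$$
\Omega=\{t\in[0,W]:\min(\Lambda(t),L-\Lambda(t))<\eta L+1\},
$$
whose length is at most $2L(\eta L+1)\le3\eta W$. In both cases,
$$
|\tau-\Lambda|\ge1-2\eta-\mathbf 1_\Omega+\Phi_\tau\qquad\text{on }[0,W]. \tag{2.5}
$$

*Step 3: integration.* At distance $z>0$ from $[0,W]$, every $\Phi_\tau$ is at most $R\sum_{k\ge1}(z+k\eta L)^{-3}$. This bound does not depend on $\tau$, and its integral over the complement of $[0,W]$ is at most $2R(\eta L)^{-2}\le\eta W$. Multiply (2.5) for $\tau=\tau_i$ by $Q_i$, integrate, and sum over $i$. We obtain
$$
I\ge(1-6\eta)W+\sum_{i=0}^N\int_{\mathbb R}\Phi_{\tau_i}Q_i .
$$
The last sum consists of a fixed number of integrals of the type in Lemma 2.4, with centers $x+ha_k\to1/2$. Thus $I/W\ge1-6\eta-o(1)$. By (2.4), the average oscillation is at least $1-6\eta-1/L-o(1)$, which proves the lemma. $\square$

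### 2.4 The error of best approximation

**Theorem 2.6.** *Fix $d\ge2$. As $m_*\to\infty$, with the suprema taken over all $d$-variate copulas,*
$$
\sup_C\operatorname{dist}(C,\mathcal B_{\boldsymbol m})\sim\sum_{j=1}^d\frac1{\sqrt{8\pi m_j}},\qquad
\sup_C\operatorname{dist}(C,\mathcal P_{\boldsymbol m})\sim\frac\lambda2\sum_{j=1}^d\frac1{m_j}.
$$
*In the second relation, the right-hand side is an upper bound for every $\boldsymbol m$.*

*Proof.* Put $h_j=h(m_j)$ and $\bar h=\sum_jh_j$. In both cases the right-hand side is $\bar h/2$. The upper bounds follow from Propositions 2.2 and 2.3, the latter after taking the infimum over $\psi$. For the lower bound, fix $\eta$, take $N,W,\ell$ from Lemma 2.5, and let $m_*\to\infty$.

*Step 1: construction of a copula.* Put $\beta=NW\bar h$, which tends to zero. For $r=1,\ldots,N$, let
$$
z_r=\tfrac12+2r\beta,\qquad I_{j,r}=[z_r,\ z_r+Wh_j].
$$
We call the $I_{j,r}$ the windows of coordinate $j$. Their complement in $[0,1]$ consists of gaps $J_{j,0},\ldots,J_{j,N}$, numbered from left to right. For large $m_*$, every gap has length at least $\beta$.

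Read coordinate indices modulo $d$. Define a measure $\nu_j$ on the cube whose $j$th margin is Lebesgue measure restricted to the windows. Given $x_j=z_r+th_j$, let the other coordinates be independent, with

- $x_{j+1}$ uniform on the gap $J_{j+1,\ell(t)}$;
- $x_k$ uniform on $J_{k,0}$ for $k\ne j,j+1$.

The measure $\nu=\sum_j\nu_j$ has mass $\beta$. Its $k$th margin $\nu^{(k)}$ has density $1$ on the windows and density at most $1$ on the gaps.

Fix any copula $C_0$. Let $\rho$ be the distribution with copula $C_0$ and margins $(\mathrm{Leb}-\nu^{(k)})/(1-\beta)$. Then
$$
C=\nu+(1-\beta)\rho \tag{2.6}
$$
is a copula. All the mass of $C$ with $x_j$ in a window comes from $\nu_j$, and none of it has a second coordinate in a window.

*Step 2: the error along an edge.* Let $P\in\mathcal A_{\boldsymbol m}$ be arbitrary, let $\boldsymbol Y$ have law $P$, and put $E=P-C$. For $\boldsymbol s\in\{1,\ldots,N\}^d$, write $\boldsymbol z_{\boldsymbol s}=(z_{s_1},\ldots,z_{s_d})$ and
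$$
E_{j,\boldsymbol s}(t)=E(\boldsymbol z_{\boldsymbol s}+th_j\boldsymbol e_j)-E(\boldsymbol z_{\boldsymbol s}),\qquad t\in[0,W],
$$
where $\boldsymbol e_j$ is the $j$th unit vector.

Fix $j$ and all the indices $s_k$ except $r=s_{j+1}$. By construction,
$$
C(\boldsymbol z_{\boldsymbol s}+th_j\boldsymbol e_j)-C(\boldsymbol z_{\boldsymbol s})=h_j\int_0^t\mathbf 1\{\ell(v)<r\}\,dv .
$$
With $z_0=0$, define for $0\le i<N$
$$
q_i(x)=\operatorname P\big(z_i<Y_{j+1}\le z_{i+1},\ Y_k\le z_{s_k}\text{ for }k\ne j,j+1\ \big|\ Y_j=x\big),
$$
and let $q_N=1-\sum_{i<N}q_i$. By Lemma 2.1(i), all these functions belong to $\mathcal D_{m_j}$. In the notation of Lemma 2.5, with $x=z_{s_j}\to1/2$, we have $E_{j,\boldsymbol s}=h_jD_r$. Averaging first over $r$ and then over the other indices gives
$$
N^{-d}\sum_{\boldsymbol s}\operatorname{osc}E_{j,\boldsymbol s}\ge\{1-7\eta-o(1)\}\,h_j, \tag{2.7}
$$
uniformly in $P$.

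*Step 3: the edge errors add up.* Let $\boldsymbol x=\boldsymbol z_{\boldsymbol s}+\sum_jt_jh_j\boldsymbol e_j$, with all $t_j\in[0,W]$. Split the box $[\boldsymbol 0,\boldsymbol x]$ according to whether no coordinate, one coordinate, or at least two coordinates exceed those of $\boldsymbol z_{\boldsymbol s}$. The last part has no mass under $C$. Consequently,
$$
0\le E(\boldsymbol x)-E(\boldsymbol z_{\boldsymbol s})-\sum_jE_{j,\boldsymbol s}(t_j)\le\Delta_{\boldsymbol s},\qquad
\Delta_{\boldsymbol s}=\sum_{j<k}\operatorname P(Y_j\in I_{j,s_j},\,Y_k\in I_{k,s_k}).
$$
Choose the $t_j$ first to maximize all the $E_{j,\boldsymbol s}$, then to minimize them, and subtract. This gives
$$
2\|E\|_\infty\ge\sum_j\operatorname{osc}E_{j,\boldsymbol s}-\Delta_{\boldsymbol s}.
$$
Since the windows of each coordinate are disjoint and $Y_j$ is uniform,
$$
N^{-d}\sum_{\boldsymbol s}\Delta_{\boldsymbol s}\le\sum_{j<k}N^{-2}\,NWh_j\le d\eta\bar h .
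$$
Averaging over $\boldsymbol s$ and using (2.7), we conclude that
$$
2\operatorname{dist}(C,\mathcal A_{\boldsymbol m})\ge\{1-(7+d)\eta-o(1)\}\,\bar h .
$$
Letting $\eta\downarrow0$ completes the proof. $\square$

The copula (2.6) depends on the degree. The constants are nevertheless attained, along subsequences, by fixed copulas.

**Corollary 2.7.** *Let $\boldsymbol m=(m,\ldots,m)$. For all $C$ in a residual subset of the space of copulas with the uniform metric,*
$$
\limsup_{m\to\infty}\sqrt m\,\operatorname{dist}(C,\mathcal B_{\boldsymbol m})=\frac d{\sqrt{8\pi}},\qquad
\limsup_{m\to\infty}m\,\operatorname{dist}(C,\mathcal P_{\boldsymbol m})=\frac{d\lambda}2 .
$$

*Proof.* For each $k$ and each class, consider the copulas with $\operatorname{dist}(C,\mathcal A_{\boldsymbol m})>(1-1/k)\,d\,h(m)/2$ for some $m\ge k$. They form an open set. It is dense, because (2.6) converges uniformly to the arbitrary copula $C_0$ as $\beta\to0$. Baire's theorem and the upper bounds in Theorem 2.6 give the result. $\square$

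## 3 Asymptotics for polynomial copula estimators

Let $\boldsymbol m=\boldsymbol m(n)$ be deterministic, with $m_*\to\infty$, and keep $\psi$ fixed. We consider the estimators
$$
K_{\boldsymbol m}(\mathbb C_n^\#)\in\mathcal P_{\boldsymbol m}\qquad\text{and}\qquad B_{\boldsymbol m}(\mathbb C_n^\#)\in\mathcal B_{\boldsymbol m}.
$$
Both are copulas for all $n$ and $\boldsymbol m$. We use two smoothness assumptions.

**Condition 3.1.** For every $j$, the derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{\boldsymbol u\in[0,1]^d:0<u_j<1\}$.

**Condition 3.2.** Condition 3.1 holds, the derivatives $\ddot C_{jj}=\partial^2C/\partial u_j^2$ exist on the same sets, and $|\ddot C_{jj}(\boldsymbol u)|\le\kappa/\{u_j(1-u_j)\}$ for some constant $\kappa$.

The first is the assumption of [16]. By Segers [15, Proposition 3.1], it implies that $\mathbb G_n=\sqrt n(\mathbb C_n-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to a process with continuous paths. In particular, $\mathbb G_n$ is bounded in probability and asymptotically equicontinuous.

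The second is a weaker form of the growth conditions of Omelka et al. [13] and Segers [15]. It allows unbounded densities and tail dependence.

### 3.1 Stochastic term

We follow the decomposition used in [16], except that our smoothing measures are signed.

Put $\sigma^2=\operatorname E\varepsilon^2$, which equals $c/m^2$ by (2.2). The function $e\mapsto\operatorname P(\Theta+e\in A_u)$ has a derivative with Lipschitz constant at most $1/2$. Since $\operatorname E\varepsilon=0$, Taylor's formula gives
$$
|G(u)-u|\le\sigma^2,\qquad u\in[0,1]. \tag{3.1}
$$
By (2.3), the function $x\mapsto H_m(u\mid x)$ is continuous and of bounded variation. Define
$$
\mu_{m,u}=\{1-H_m(u\mid0)\}\,\delta_0+H_m(u\mid1)\,\delta_1-d_xH_m(u\mid x).
$$
This signed measure has total mass $1$, and $\mu_{m,u}([x,1])=H_m(u\mid x)$ for $x>0$. By Fubini's theorem, every copula $C$ satisfies
$$
K_{\boldsymbol m}(C)(\boldsymbol u)=\int C\,d(\mu_{m_1,u_1}\otimes\cdots\otimes\mu_{m_d,u_d}).
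$$
We use this formula to extend $K_{\boldsymbol m}$ linearly to all continuous functions. The following lemma is proved in the Appendix.

**Lemma 3.3.** *We have $\sup_{m,u}|\mu_{m,u}|([0,1])<\infty$. Moreover, for each $\delta>0$,*
$$
\lim_{m\to\infty}\sup_u|\mu_{m,u}|(\{x:|x-u|>\delta\})=0 .
$$

**Proposition 3.4.** *Under Condition 3.1, in $\ell^\infty([0,1]^d)$,*
$$
\sqrt n\{K_{\boldsymbol m}(\mathbb C_n^\#)-\mathbb C_n\}=\sqrt n\{K_{\boldsymbol m}(C)-C\}+o_P(1).
$$
*The same holds with $B_{\boldsymbol m}$ in place of $K_{\boldsymbol m}$.*

*Proof.* For fixed $\delta>0$ and continuous $g$, Lemma 3.3 gives
$$
\|K_{\boldsymbol m}(g)-g\|_\infty\le c\sup_{|\boldsymbol x-\boldsymbol u|_\infty\le\delta}|g(\boldsymbol x)-g(\boldsymbol u)|+o(1)\,\|g\|_\infty,
$$
where $c$ does not depend on $\delta$ or $g$, and the $o(1)$ term does not depend on $g$. Apply this to $g=\sqrt n(\mathbb C_n^\#-C)$, which is within $d/\sqrt n$ of $\mathbb G_n$. Let $n\to\infty$ and then $\delta\downarrow0$.

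For $B_{\boldsymbol m}$, the scaled binomial laws satisfy Lemma 3.3 by Chebyshev's inequality, and the argument is that of [16, Proposition 3.1]. $\square$

### 3.2 Bias term

**Proposition 3.5.** *Let $m_*\to\infty$.*

(i) *Under Condition 3.1, $\|K_{\boldsymbol m}(C)-C\|_\infty=o(m_*^{-1})$ and $\|B_{\boldsymbol m}(C)-C\|_\infty=o(m_*^{-1/2})$.*

(ii) *Under Condition 3.2, $\|K_{\boldsymbol m}(C)-C\|_\infty=O(m_*^{-2})$ and $\|B_{\boldsymbol m}(C)-C\|_\infty=O(m_*^{-1})$.*

*Proof.* Each operator is a product of $d$ uniformly bounded operators acting on single coordinates. By telescoping, it suffices to smooth $C$ in one coordinate. Let $g$ be $C$ as a function of that coordinate, so that $g(0)=0$ and $0\le g'\le1$. Our bounds will be uniform in the other coordinates. There is no error at $u\in\{0,1\}$, so let $0<u<1$.

*The operator $B_{\boldsymbol m}$.* The claim in (i) is [16, Proposition 3.4]. For (ii), concavity of $v(1-v)$ gives $|x-v|/\{v(1-v)\}\le|x-u|/\{u(1-u)\}$ for $v$ strictly between $u$ and $x$. Taylor's formula then yields the standard estimate
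$$
|g(x)-g(u)-g'(u)(x-u)|\le\frac{\kappa(x-u)^2}{u(1-u)} .
$$
Taking expectations at $x=S/m$ bounds the error by $\kappa/m$.

*The operator $K_{\boldsymbol m}$.* Since $U$ and $V$ are both uniform, the error is
$$
b(u)=\int g\,d\mu_{m,u}-g(u)=\operatorname E\big[(\mathbf 1\{V\le u\}-\mathbf 1\{U\le u\})\{g'(U)-g'(u)\}\big].
$$
The events $\{U\le u\}$ and $\{V'\le u\}$ are nested. By (3.1), replacing the first by the second changes $b(u)$ by at most $\sigma^2$.

Put $s=\sin\theta_u=2\sqrt{u(1-u)}$ and $\xi=|\varepsilon|(s+|\varepsilon|)/2$. If exactly one of $V$ and $V'$ is at most $u$, the segment from $\Theta$ to $\Theta+\varepsilon$ contains an endpoint of $A_u$. Given $\varepsilon$, this has probability at most $\xi$. It also forces $|V'-u|\le\xi$, and hence $|U-u|\le\xi+\sigma^2$. Write
$$
\omega_u(t)=\sup\{|g'(x)-g'(u)|:0<x<1,\ |x-u|\le t\}\le1 .
$$
We obtain
$$
|b(u)|\le\sigma^2+\operatorname E[\xi\,\omega_u(\xi+\sigma^2)]\le2\sigma^2+\operatorname E[\,|\varepsilon|\,s\,\omega_u(\xi+\sigma^2)]. \tag{3.2}
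$$

Under Condition 3.1, $s\,\omega_u(t)\to0$ uniformly as $t\downarrow0$. Indeed, $s$ is small for $u$ near $0$ or $1$, and $\dot C_j$ is uniformly continuous when its $j$th argument stays away from these points. Since $m|\varepsilon|=2|Z|$ is integrable and $\xi\le|\varepsilon|+\varepsilon^2$, dominated convergence in (3.2) gives $m\sup_u|b(u)|\to0$.

Under Condition 3.2, we have $\omega_u(t)\le ct/s^2$. For $t\le u(1-u)/2$ this follows from the bound on $g''$, and otherwise from $\omega_u\le1$. Consequently,
$$
s\,\omega_u(\xi+\sigma^2)\le\min\{s,\ c(\xi+\sigma^2)/s\}\le c(|\varepsilon|+\sigma).
$$
For the last step, use the first entry of the minimum if $s\le|\varepsilon|+\sigma$, and the second otherwise. Now (3.2) gives $|b(u)|\le c\sigma^2=O(m^{-2})$. $\square$

### 3.3 Necessary and sufficient degrees

Call an estimator $\hat C_n$ *equivalent to the empirical copula at $C$* if $\sqrt n\,\|\hat C_n-\mathbb C_n\|_\infty=o_P(1)$ when the sample has copula $C$. The estimator may be any measurable function of the sample.

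**Theorem 3.6.** *Fix $d\ge2$, let the observations be independent and identically distributed with continuous margins, and let $\boldsymbol m(n)$ be deterministic with $m_*\to\infty$.*

(i) *There is an $\mathcal A_{\boldsymbol m}$-valued estimator equivalent to the empirical copula at every $C$ satisfying Condition 3.1 if and only if*
$$
\liminf m_*/n>0\quad(\mathcal A=\mathcal B),\qquad\qquad\liminf m_*/\sqrt n>0\quad(\mathcal A=\mathcal P).
$$
*If this fails, some copula with a continuous density satisfies $\limsup\sqrt n\,\operatorname{dist}(C,\mathcal A_{\boldsymbol m})=\infty$, so that no such estimator is even $\sqrt n$-consistent at $C$.*

(ii) *There is an $\mathcal A_{\boldsymbol m}$-valued estimator equivalent to the empirical copula at every $C$ satisfying Condition 3.2 if and only if*
$$
m_*/\sqrt n\to\infty\quad(\mathcal A=\mathcal B),\qquad\qquad m_*/n^{1/4}\to\infty\quad(\mathcal A=\mathcal P).
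$$

*In both parts, one may take $B_{\boldsymbol m}(\mathbb C_n^\#)$ for $\mathcal B$ and $K_{\boldsymbol m}(\mathbb C_n^\#)$ for $\mathcal P$.*

*Proof.* Sufficiency follows from Propositions 3.4 and 3.5.

*Necessity in (i).* Put $h_n=h(m_*)$ and $b_n=\sqrt n\,h_n$. For both classes, the stated condition says that $b_n$ is bounded. Suppose that $b_n\to\infty$ along a subsequence, and put $t_n=h_nb_n^{-1/3}$. After thinning the subsequence, we can find a continuous nondecreasing function $\omega:[0,1/2]\to[0,1]$ with $\omega(0)=0$ and $\omega(t_n/2)=b_n^{-1/4}$. Define
$$
g(x)=\int_{|x-1/2|}^{1/2}\omega(v)\,dv,\qquad C(\boldsymbol u)=\prod_ju_j+\prod_jg(u_j).
$$
The function $g$ is continuously differentiable, vanishes at $0$ and $1$, and has $|g'|\le1$. Hence $C$ is a copula with a continuous density, and it satisfies Condition 3.1.

Take the symmetric second difference with step $t_n$ at $(1/2,\ldots,1/2)$, in a coordinate $j$ with $m_j=m_*$. For $C$, its absolute value is
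$$
2g(1/2)^{d-1}\int_0^{t_n}\omega\ \ge\ g(1/2)^{d-1}\,t_nb_n^{-1/4}.
$$
For any $P\in\mathcal A_{\boldsymbol m}$, parts (i) and (ii) of Lemma 2.1 bound its absolute value by $ct_n^2/h_n=ct_nb_n^{-1/3}$. Since $\sqrt n\,t_n=b_n^{2/3}$ and $g(1/2)>0$,
$$
4\sqrt n\,\operatorname{dist}(C,\mathcal A_{\boldsymbol m})\ge b_n^{2/3}\{g(1/2)^{d-1}b_n^{-1/4}-cb_n^{-1/3}\}\to\infty
$$
along the subsequence.

*Necessity in (ii).* Consider the Clayton copula $C(\boldsymbol u)=(\sum_ju_j^{-1}-d+1)^{-1}$. It has
$$
\dot C_j=(C/u_j)^2,\qquad\ddot C_{jj}=2u_j^{-1}(C/u_j)^2(C/u_j-1),
$$
so it satisfies Condition 3.2. Moreover, $C(t,\ldots,t)\ge t/d$.

Let $\boldsymbol Y$ have law $P\in\mathcal A_{\boldsymbol m}$, choose $j$ with $m_j=m_*$, and put $M_n=M(m_*)$. The function $\operatorname P(Y_k\le t\text{ for all }k\ne j\mid Y_j=x)$ has integral at most $t$. Parts (i) and (iii) of Lemma 2.1 therefore give $P(t,\ldots,t)\le M_nt^2$.

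Take $t_n=1/(2dM_n)$ and $\boldsymbol t_n=(t_n,\ldots,t_n)$. Every $\mathcal A_{\boldsymbol m}$-valued estimator satisfies
$$
\sqrt n\{\mathbb C_n(\boldsymbol t_n)-\hat C_n(\boldsymbol t_n)\}\ge\mathbb G_n(\boldsymbol t_n)+\frac{\sqrt n}{4d^2M_n}.
$$
Since $t_n\to0$ and $\mathbb G_n(\boldsymbol 0)=0$, asymptotic equicontinuity gives $\mathbb G_n(\boldsymbol t_n)=o_P(1)$. Equivalence thus forces $M_n/\sqrt n\to\infty$, which is the stated condition. $\square$

The empirical Bernstein copula $B_{\boldsymbol m}(\mathbb C_n)$ need not be a copula, but it lies within $d/n$ of $B_{\boldsymbol m}(\mathbb C_n^\#)$. This gives the converse to [16, Theorem 3.6(ii)].

**Corollary 3.7.** *In the setting of Theorem 3.6, $B_{\boldsymbol m}(\mathbb C_n)$ is equivalent to the empirical copula at every $C$ satisfying Condition 3.1 if and only if $\liminf m_*/n>0$.*

## 4 Concluding Remarks

Within the class defined by (C.3), Bernstein smoothing is asymptotically optimal for worst-case uniform approximation, including the constant. In that class, the empirical beta copula also has the lowest order of degree that works for all copulas satisfying Condition 3.1. Lowering the order further requires giving up (C.3).

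The estimator $K_{\boldsymbol m}(\mathbb C_n^\#)$ with all $m_j=\lceil\sqrt n\rceil$ does so. It is a copula for every $n$, and by Proposition 2.3 it lies within $d\lambda_\psi/(2\sqrt n)+d/n$ of $\mathbb C_n$ for every sample without ties. To simulate from it, draw $\boldsymbol U$ from $\mathbb C_n^\#$ and then draw the coordinates independently from $H_{m_j}(\cdot\mid U_j)$.

Our statistical results are of first order. They do not compare the finite-sample mean squared error of this estimator with that of the empirical beta copula, and they do not cover degrees selected from the data.

## Appendix

*Proof of Lemma 3.3.* For $u\in\{0,1\}$ we have $\mu_{m,u}=\delta_u$, so let $0<u<1$. Regard (2.3) as a function $H=a/v$ of $\alpha\in[0,\pi]$, where
$$
a(\alpha)=\int f(t)\,(w\mathbf 1_{A_u})(\alpha-2t/m)\,dt,\qquad v(\alpha)=\int f(t)\,w(\alpha-2t/m)\,dt .
$$

We first bound the denominator from below. For all $\alpha$ and $e$,
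$$
|\sin(\alpha-e)|+|\sin(\alpha+e)|\ge|\sin\alpha\cos e|+|\cos\alpha\sin e| .
$$
The variable $\varepsilon$ is symmetric, and both $\operatorname E|\cos\varepsilon|$ and $m\operatorname E|\sin\varepsilon|$ are bounded away from zero. It follows that
$$
v(\alpha)\ge c\{w(\alpha)+1/m\}.
$$

Put
$$
\Gamma(z)=\int_{|t|\ge z}(1+|t|)\{f(t)+|f'(t)|\}\,dt .
$$
By (2.2), $\Gamma$ is bounded, tends to zero at infinity, and is integrable on $[0,\infty)$.

Let $r=|\alpha-\theta_u|$, and suppose first that $\alpha\notin A_u$. The integrand defining $a$ vanishes unless $|t|\ge mr/2$. Differentiation in $\alpha$ replaces $f$ by $mf'/2$. Using $w(\alpha-2t/m)\le w(\alpha)+2|t|/m$ and the lower bound on $v$, we get
$$
a+|a'|/m\le c\,v\,\Gamma(mr/2),\qquad|v'|\le c\,m\,v .
$$
Hence $H\le c\,\Gamma(mr/2)$ and $|H'|\le c\,m\,\Gamma(mr/2)$. If $\alpha\in A_u$, the same argument applied to the complementary arc gives these bounds for $1-H$ and $|H'|$.

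The atoms of $\mu_{m,u}$ are the values of $1-H$ at $\alpha=0$ and of $H$ at $\alpha=\pi$. Therefore, for any $\delta\ge0$, the mass of $|\mu_{m,u}|$ on the set corresponding to $r\ge\delta$ is at most
$$
c\,\Gamma(m\delta/2)+c\int_{m\delta/2}^\infty\Gamma(z)\,dz .
$$
Taking $\delta=0$ proves the first claim.

For the second, (3.1) shows that $x=G(y(\alpha))$ satisfies $|x-u|\le r/2+\sigma^2$. For large $m$, the inequality $|x-u|>\delta$ thus implies $r\ge\delta$, and the last display tends to zero uniformly in $u$. $\square$
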